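# Rate Regions of Secret Key Sharing from Weakly Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several users observe i.i.d. outputs of correlated finite sources and talk over a public channel. Prescribed groups of them want secret keys, and the users outside a group jointly wiretap its key. The basic instance, two users and a base station, was studied by Ye and Narayan and by Salimi, Salmasizadeh and Aref. We determine the interactive key capacity region to first order for all weakly correlated sources, meaning those whose log-likelihood ratio to independence is at most $\varepsilon$ in absolute value. The region is an explicit polytope, up to a factor that tends to one as $\varepsilon\to0$, uniformly in the alphabet sizes. This holds for any fixed number of users, provided that of any two groups one has at most one member outside the other. For every other family of groups, we show that the polytope is too small for some weak sources. In the base station model with weak sources, the cut-set bound is therefore asymptotically tight. In contrast, the forward strategy, in which each user forms its key and message on its own, can lose a factor equal to the number of users served.

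**Keywords**-Information theoretic security, source model, multiple private keys, secret key capacity region, advantage distillation.

## I. INTRODUCTION

A base station that extracts keys from correlated measurements has to protect each user against the other users. This puts the users in conflict. User 2 helps user 1 most by publishing its whole observation, but it is then left with nothing for its own key. If it stays silent, its observation becomes side information against user 1. This paper asks how much of the conflict is unavoidable, and answers the question when the correlations are weak, as they are for very noisy measurements.

Key generation from correlated sources goes back to Maurer [10] and to Ahlswede and Csiszár [1]. Csiszár and Narayan [3] found the capacity for one key that is hidden from a set of cooperating terminals. Against a non-cooperating wiretapper, no general formula is known for the two-way capacity; see [13] for a recent example of its subtlety. Two keys, each hidden from the holder of the other, were considered by Ye and Narayan [19]. Their bounds meet under structural conditions, for instance when the two users are independent given a common function. Salimi, Salmasizadeh and Aref [16] bounded the regions of the two one-way versions, called the forward and backward strategies, and proposed two-way and unlimited discussion for future work. Bounds for three pairwise keys appear in [15]. Exact regions are given in [20] and [21] for models where secrecy between the key holders is required in at most one direction.

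Weak correlation does not close the gap between the bounds of [16] and [19]. For a symmetric binary source, their inner bounds reach only half of the outer bound on the sum rate as the correlation vanishes. We show that the outer bound is the right answer in this limit, for every source. Our main tool is a public discussion that splits a weak source, almost without loss, into independent noisy parity constraints on subsets of users. Together with a converse indexed by chordal graphs, it gives the first-order region for every *nearly nested* family of groups. These families include a base station with any number of users, all keys among three users, and any chain of clearance levels. We also prove that the formula fails for every other family. Exact regions for strongly correlated sources are not determined here.

The pairing step of our scheme is the parity exchange of advantage distillation [5], [9], which is also the kernel of polar codes [2]. For one key in the binary satellite setting, its order optimality was shown in [7]. What is new here is its use to separate the interactions of a general multiuser source while keeping the exact first-order rate of each. Group keys are then assembled along trees as in [12]. Our converse extends the divergence bounds for partitions [3], [18] to chordal graphs and simultaneous keys.

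Section II sets up the model, Section III states the results, and Section IV works out special cases. Section V contains the proofs, Section VI concludes, and three lemmas are proved in the appendix. Logarithms are natural. We write $X_i^N$ for $N$ repetitions of $X_i$, $X_A$ for $(X_i)_{i\in A}$, and $[a]^+$ for $\max\{a,0\}$.

## II. THE SOURCE MODEL

Let $V=\{1,\dots,m\}$, $m\ge2$. User $i$ observes $X_i^N$ and a silent outside wiretapper observes $Z^N$. The tuples $(X_V,Z)$ are i.i.d. on finite alphabets, and $Z$ may be constant. A family $\mathcal G$ of subsets of $V$, each of size at least two, lists the groups that want keys.

*Step 0*) Each user $i$ draws a finite random variable $M_i$, independently of everything else. Its view is $O_i=(M_i,X_i^N)$.

*Steps 1 to k*) In each step, every user publishes a function of its view and the earlier messages. The number of steps is unrestricted, and $F$ denotes the transcript.

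At the end, one member of each $G\in\mathcal G$ computes a key $K_G\in\mathcal K_G$ from its view and $F$. Every member $i$ of $G$ likewise computes an estimate $\hat K_{G,i}$.

***Definition 1***: A nonnegative vector $(R_G)_{G\in\mathcal G}$ is achievable if some sequence of strategies satisfies, for all $G\in\mathcal G$ and $i\in G$,

$$\Pr\{\hat K_{G,i}\ne K_G\}\to0,\qquad \log|\mathcal K_G|\le NR_G+o(N), \tag{1}$$

$$H\big(K_G\mid F,Z^N,O_{V\setminus G},(K_{G'})_{G'\ne G}\big)\ge NR_G-o(N). \tag{2}$$

The key capacity region $\mathcal C$ is the closure of the set of achievable vectors.

The *base station model* has $\mathcal G=\{\{i,m\}:i<m\}$ and constant $Z$, and its rates are written $R_i$. For $m=3$ it is the model of [16]. We use the one-way strategies in the form given in Sections V.B and V.D of [16]. In the *forward* strategy, each user $i<m$ computes its key and one message from $O_i$ alone. In the *backward* strategy, the base station computes all keys and the only message from $O_m$.

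***Definition 2***: Let $P$ be the law of $X_V$ and $\mu=\prod_iP_i$ the product of its marginals, with letters of probability zero removed. The source is *$\varepsilon$-weak*, for $\varepsilon>0$, if $\ell=\log(P/\mu)$ satisfies $|\ell|\le\varepsilon$ everywhere.

The Hoeffding decomposition [6] of $\ell$ is

$$\ell=\sum_{A\subseteq V}\ell_A,\qquad \ell_A(x)=\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\mathbb E_\mu[\ell\mid X_C=x_C].$$

The function $\ell_A$ depends only on $x_A$, has mean zero under $P_i$ in each coordinate $i\in A$, and is bounded in absolute value by $2^{|A|}\varepsilon$. Distinct components are orthogonal under $\mu$. For $|A|\ge2$, the *interaction weight* of $A$ is

$$w_A=\tfrac12\,\mathbb E_\mu[\ell_A^2].$$

The weights sum to at most $\varepsilon^2/2$.

***Definition 3***: For a graph $\Gamma$ on $V$, let $c_\Gamma(G)$ be the number of connected components of the subgraph induced on $G$. Given nonnegative weights $r=(r_A)$, the polytope $\mathcal P(r)$ consists of the nonnegative vectors such that, for every graph $\Gamma$ on $V$,

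$$\sum_{G\in\mathcal G}\big(c_\Gamma(G)-1\big)R_G\ \le\sum_{A\text{ not a clique of }\Gamma}r_A. \tag{3}$$

***Definition 4***: The family $\mathcal G$ is *nearly nested* if $\min\{|G\setminus G'|,|G'\setminus G|\}\le1$ for all $G,G'\in\mathcal G$.

## III. SECRET KEY RATE REGIONS

***Theorem 1 (inner bound of the key capacity region)***: Let the source be $\varepsilon$-weak, and let $q\ge8$ be a power of two with $q^{m+2}\varepsilon\le1$. For every $\mathcal G$ and every $Z$, we have $\mathcal P(r)\subseteq\mathcal C$, where

$$r_A=\Big[\Big(1-\frac{m+4}{q}\Big)w_A-4q^{m+1}\varepsilon\,I(X_V;Z)\Big]^+ .$$

The strategy uses $O(\log(1/\varepsilon))$ steps.

Section V.A contains the proof. To see the idea, suppose that the sources are uniform bits, so that $\ell$ is a linear combination of parities. The users take two letters, and each user publishes the sum of its two bits. Every coefficient of the log-posterior then either doubles or vanishes, each with probability close to $1/2$. Doubling multiplies the information by four, which pays for both this probability and the use of two letters. Distinct parities survive pairwise independently, to first order. After many repetitions, a block in which one parity survives rarely contains a second one, so the users no longer compete for that block.

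A graph is *chordal* if it has no induced cycle of length four or more.

***Theorem 2 (outer bound of the key capacity region)***: Let $\Gamma$ be chordal, and let $Q$ be a distribution that is a product of functions of $x_A$ over cliques $A$ of $\Gamma$. For every source and every $\mathcal G$, each point of $\mathcal C$ satisfies

$$\sum_{G\in\mathcal G}\big(c_\Gamma(G)-1\big)R_G\le D(P\|Q). \tag{4}$$

If the source is $\varepsilon$-weak, then

$$\min_Q D(P\|Q)\le e^{3^m\varepsilon}\sum_{A\text{ not a clique of }\Gamma}w_A. \tag{5}$$

This is proved in Section V.B. The two bounds combine into our main result, proved in Section V.C.

***Theorem 3 (first-order key capacity region)***: Let $\mathcal G$ be nearly nested.

(a) If the source is $\varepsilon$-weak, $Z$ is constant, and $\eta=2(m+4)\varepsilon^{1/(m+2)}<1$, then

$$(1-\eta)\,\mathcal P(w)\subseteq\mathcal C\subseteq e^{3^m\varepsilon}\,\mathcal P(w).$$

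(b) Fix $m$. Along any sequence of $\varepsilon$-weak sources with $\varepsilon\to0$ and $I(X_V;Z)=o(\varepsilon)$, the Hausdorff distance between $\mathcal C$ and $\mathcal P(w)$ is $o(\varepsilon^2)$.

Part (a) is multiplicative, so it also covers keys whose rates are far smaller than the correlations among the wiretapping users. In part (b), the wiretapper's information about the sources may be much larger than the $O(\varepsilon^2)$ information that the users have about each other.

***Corollary 1***: In the base station model, let $\mathcal R_{\rm cut}$ be the set of nonnegative vectors with

$$\sum_{i\in S}R_i\le I\big(X_S;X_m\mid X_{V\setminus(S\cup\{m\})}\big)\quad\text{for all }S\subseteq V\setminus\{m\}.$$

Under the assumptions of Theorem 3(a),

$$(1-\eta)e^{-3^m\varepsilon}\,\mathcal R_{\rm cut}\subseteq\mathcal C\subseteq\mathcal R_{\rm cut}.$$

The next theorem shows that the condition on $\mathcal G$ cannot be relaxed.

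***Theorem 4 (necessity of near nesting)***: Suppose that $G,G'\in\mathcal G$ satisfy $|G\setminus G'|\ge2$ and $|G'\setminus G|\ge2$. Then there are a constant $c>0$ and a sequence of binary $\varepsilon$-weak sources, with $\varepsilon\to0$ and $Z$ constant, such that

$$\max_{\mathcal P(w)}(R_G+R_{G'})\le c\,\varepsilon^2,\qquad \max_{\mathcal C}(R_G+R_{G'})\ge1.05\,c\,\varepsilon^2 .$$

In the proof, given in Section V.D, four users spend their common interaction on a secure computation. Its output releases more key than the computation consumed.

We now compare interaction with the one-way strategies.

***Theorem 5 (loss of the forward and backward strategies)***: In the base station model with $m\ge3$, let

$$P(x)=2^{-m}\Big(1+t\,x_m\sum_{i<m}x_i+t\prod_{i<m}x_i\Big),\qquad x\in\{\pm1\}^m .$$

As $t\to0$, the largest sum rate in $\mathcal C$ is $(m-1+o(1))t^2/2$. The forward sum rate is at most $(1+o(1))t^2/2$, and the backward sum rate is zero.

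See Section V.E. No source has a forward loss larger than the factor $m-1$. Indeed, the forward strategy gives any one user its individual cut-set rate when the other users publish their sources.

In the model of [16], the first-order loss disappears once user 2 may listen to user 1 before speaking.

***Theorem 6 (two messages suffice for two users)***: Consider the base station model with $m=3$ and an $\varepsilon$-weak source. As $\varepsilon\to0$, every point of $\mathcal R_{\rm cut}$ is within $O\big(\varepsilon^3\sqrt{\log(1/\varepsilon)}\big)$ of a pair achievable by one message of user 1 followed by one message of user 2. The implied constant is absolute.

This is proved in Section V.F by a different scheme.

## IV. SPECIAL CASES

In Cases 1 to 3, the source is $\varepsilon$-weak, $Z$ is constant and $\eta<1$.

***Case 1***: In the model of [16], the first-order region is

$$R_1\le w_{13}+w_{123},\qquad R_2\le w_{23}+w_{123},\qquad R_1+R_2\le w_{13}+w_{23}+w_{123}.$$

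The weight $w_{12}$ does not appear. The users compete only for the three-way interaction.

***Case 2***: Every family on three users is nearly nested. For the three pairwise keys together with a common key, the first-order region is given by the following inequalities, where $\{i,j,k\}=V$:

$$R_{ij}\le w_{ij}+w_{123},$$
$$R_V+R_{ij}+R_{ik}\le w_{ij}+w_{ik}+w_{123},$$
$$2R_V+R_{12}+R_{13}+R_{23}\le w_{12}+w_{13}+w_{23}+w_{123}.$$

***Case 3***: Suppose that $\log P$ is a sum of functions of two variables, as in an Ising model, and that all pairs want keys. Then $w_A=0$ for $|A|\ge3$. Theorem 1, with $q$ chosen as in Section V.C, gives $R_{ij}=(1-\eta)w_{ij}$ for all pairs at once. Theorem 2, for the complete graph minus the edge $\{i,j\}$, gives

$$R_{ij}\le I(X_i;X_j\mid X_{V\setminus\{i,j\}})\le e^{3^m\varepsilon}w_{ij}.$$

So for these sources all $\binom m2$ pairs approach their individual capacities simultaneously.

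***Case 4***: For $m=2$ with an outside wiretapper, the model is that of [1] and [10]. By Theorems 2 and 3(b), the two-way key capacity of $\varepsilon$-weak sources is $I(X_1;X_2)-o(\varepsilon^2)$ whenever $I(X_1,X_2;Z)=o(\varepsilon)$.

The condition cannot be weakened to $O(\varepsilon)$. Let $Z$ be a uniform sign, and let $X_1,X_2$ be conditionally independent signs with conditional mean $\sqrt\rho\,Z$. We may take $\varepsilon\sim\rho$, and $I(X_1,X_2;Z)\le2\rho$. Here $I(X_1;X_2)\ge\rho^2/2$, but the capacity is at most $I(X_1;X_2|Z)=0$.

## V. PROOFS

We use the following standard *binning bound* [1], [10]. Take $n$ i.i.d. copies of a finite triple $(Y,Y',W)$ and any positive rate below

$$I(Y;Y')-I(Y;W). \tag{6}$$

The holder of $Y^n$ can compute one message and a bit string of this rate with two properties. The string is recoverable from $Y'^n$ and the message with vanishing error probability. Its entropy given $W^n$ and the message is within $o(n)$ of the maximum.

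All messages and keys in our schemes have length $O(N)$. Events of vanishing probability therefore change the entropies in (2) by only $o(N)$.

### A. PROOF OF THEOREM 1

Write $q=2^d$ and $\Omega=(\mathbb F_2^d)^m$. Let $T=2^L$ be the largest power of two with $T\varepsilon\le1/q$. Then

$$|\Omega|/T\le1/q,\qquad 1/T<2q\varepsilon. \tag{7}$$

**Construction of the Blocks**

For each source letter, user $i$ forms a list $\Lambda_i$ indexed by $\mathbb F_2^d$. It puts $X_i$ at a uniformly random position $B_i$, fills the other positions independently from $P_i$, and publishes the list.

For $b\in\Omega$, write $\lambda(b)=(\lambda_1(b_1),\dots,\lambda_m(b_m))$ and $\theta_\lambda(b)=\ell(\lambda(b))$. Then

$$\Pr\{\Lambda=\lambda,B=b\}=\pi^*(\lambda)\,|\Omega|^{-1}e^{\theta_\lambda(b)}, \tag{8}$$

where under $\pi^*$ all entries of all lists are independent. We call the letter a block of level $0$, with public *label* $\lambda$ and hidden *word* $B$.

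For $l=0,\dots,L-1$, the users pair the blocks of level $l$ that have equal labels, in order of position. At most one block per label is left over, and it is never used. For a pair with label $s$ and words $B,B'$, each user $i$ publishes $B_i+B_i'$. The pair becomes a block of level $l+1$, with label $(s,B+B')$ and word $B$.

A block with label $s=(\lambda,u_1,\dots,u_l)$ and word $b$ consists of the source letters $\lambda(b+\sum_jc_ju_j)$, $c\in\{0,1\}^l$. Thus, given the transcript, user $i$'s view of a block is equivalent to $B_i$. By induction from (8), the words of distinct blocks are independent given the transcript, with laws

$$p_s(b)\propto e^{\theta_s(b)},\qquad \theta_s(b)=\sum_{c\in\{0,1\}^l}\theta_\lambda\Big(b+\sum_jc_ju_j\Big). \tag{9}$$

The number of labels does not depend on $N$. By the law of large numbers, the number of level-$l$ blocks with label $s$, divided by $N$, converges in probability to $2^{-l}\pi_l(s)$. Here $\pi_0$ is the law of $\Lambda$, and

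$$\pi_{l+1}(s,u)=\pi_l(s)\sum_bp_s(b)p_s(b+u).$$

At level $l$ we have $|\theta_s|\le2^l\varepsilon$, so $|\log(|\Omega|p_s(b))|\le2^{l+1}\varepsilon$. Extend $\pi^*$ to final labels by taking $u_1,\dots,u_L$ uniform on $\Omega$, independent of each other and of $\lambda$. Multiplying the bounds over the levels gives, at level $L$,

$$e^{-2T\varepsilon}\le\frac{\pi_L(s)}{\pi^*(s)}\le e^{2T\varepsilon},\qquad |\Omega|\,p_s(b)\le e^{2T\varepsilon}. \tag{10}$$

Expand $\theta_\lambda(b)=\sum_{\chi\in\Omega}\hat\theta_\lambda(\chi)(-1)^{\langle\chi,b\rangle}$. At level $L$, the sum in (9) multiplies $\hat\theta_\lambda(\chi)$ by $T$ if $\chi$ is orthogonal to all the $u_j$, and by zero otherwise.

Say that $s$ has *type* $\chi\neq0$ if $\chi$ is the only nonzero vector orthogonal to all the $u_j$. In that case, exactly,

$$p_s(b)=\frac{1+\rho_s(-1)^{\langle\chi,b\rangle}}{|\Omega|},\qquad \rho_s=\tanh\big(T\hat\theta_\lambda(\chi)\big). \tag{11}$$

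Under $\pi^*$, one nonzero vector is orthogonal to all the $u_j$ with probability $1/T$. Two distinct nonzero vectors both are with probability $1/T^2$. Hence

$$\frac1T\Big(1-\frac{|\Omega|}T\Big)\le\pi^*\{\text{type }\chi\mid\lambda\}\le\frac1T. \tag{12}$$

**Encoding and Decoding**

Let $\mathcal S_A$ be the set of labels whose type has support $\{i:\chi_i\ne0\}=A$. A block with label $s\in\mathcal S_A$ can be assigned to any pair $e=\{i,j\}\subseteq A$. The users outside $e$ then publish their words in this block. Users $i$ and $j$ compute, respectively,

$$Y=\langle\chi_i,B_i\rangle,\qquad Y'=\sum_{k\ne i}\langle\chi_k,B_k\rangle .$$

Since $\chi_j\neq0$, (11) shows that $Y$ is uniform and independent of $B_{V\setminus e}$. Also $\Pr\{Y=Y'\}=(1+\rho_s)/2$, so $I(Y;Y')\ge\rho_s^2/2$.

Let $\mathbf Z$ denote the wiretapper's $T$ letters in the block, and put $\delta(x)=D(P_{Z|X_V=x}\|P_Z)$. Then

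$$I(Y;B_{V\setminus e},\mathbf Z)\le I(B;\mathbf Z)\le\Delta_s:=\sum_bp_s(b)\sum_c\delta\Big(\lambda\big(b+\textstyle\sum_jc_ju_j\big)\Big).$$

Apply (6) separately to each collection of blocks with the same label and the same assigned pair. This yields $[\rho_s^2/2-\Delta_s]^+$ nats of pairwise key per block.

**Analysis of the Rates**

We have $\tanh^2a\ge a^2(1-a^2)$ and $|T\hat\theta_\lambda(\chi)|\le1/q$. By (7), (10), (12) and Lemma 1,

$$\sum_{s\in\mathcal S_A}\frac{\pi_L(s)}T\,\frac{\rho_s^2}2\ \ge\ e^{-2/q}\Big(1-\frac1q\Big)\Big(1-\frac1{q^2}\Big)\Big(1-\frac1q\Big)^{|A|}w_A\ \ge\Big(1-\frac{m+4}q\Big)w_A .$$

Under $\pi^*$, each letter $\lambda(b+\sum_jc_ju_j)$ has law $\mu$, whatever the values of $b$ and the $u_j$. Moreover, $\mathbb E_\mu\delta\le e^\varepsilon I(X_V;Z)$. So (7), (10) and (12) give

$$\sum_{s\in\mathcal S_A}\frac{\pi_L(s)}T\,\Delta_s\le e^{4T\varepsilon+\varepsilon}\,\frac{|\Omega|}T\,I(X_V;Z)\le4q^{m+1}\varepsilon\,I(X_V;Z),$$

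where we used $e^{5/8}<2$. Therefore every set $A$ supplies pairwise key at total rate $r_A$, which can be divided arbitrarily among the pairs in $A$. All sets do so simultaneously.

**Group Keys and Analysis of Security Conditions**

Let $R\in\mathcal P(r)$, and take the weighted labelled trees of Lemma 2. For each tree, give every edge its own segment of pairwise key. The segment is drawn from the set that labels the edge, and its rate is the weight of the tree.

Each vertex publishes the modulo-two sums of the segments on its incident edges. Every vertex of the tree can then recover the segment of one fixed edge. The key $K_G$ is the concatenation of these segments over the trees of $G$. This gives (1).

Given the transcript of the block construction, the collections used in (6) are independent, and the binning messages of a collection depend only on that collection. So a segment of the pair $e$ has full entropy, up to $o(N)$, given $Z^N$, $O_{V\setminus e}$, all other segments and all messages before the tree sums.

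Every pair used by $G$ lies inside $G$. By the chain rule, the segments of $G$ jointly have full entropy, up to $o(N)$, given $Z^N$, $O_{V\setminus G}$, those messages and the segments of the other groups. The latter segments determine the other groups' keys and tree sums. Finally, the published sums of a tree have rank equal to the total length of its segments minus the length of one segment. Together with the chosen segment, they determine all its segments. This proves (2). ∎

### B. PROOF OF THEOREM 2

The vertices of a chordal graph can be numbered so that the earlier neighbours $J_i$ of each vertex $i$ form a clique [14]. Assume $D(P\|Q)<\infty$, and run the same strategy on the source $Q$.

The indicator of $\{F=f\}$ is a product of functions of the single views $O_i$. So the law of $O_V$ under $Q$, given $F=f$, is still a product over cliques of $\Gamma$. In such a law, the last view depends on the earlier ones only through $O_{J_m}$. Summing it out leaves a factor on the clique $J_m$. By induction, $O_i$ is independent of $O_{<i}$ given $(O_{J_i},F)$ under $Q$, for every $i$. Hence

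$$ND(P\|Q)\overset{(a)}\ge D(P_{O_V|F}\|Q_{O_V|F}\mid P_F)\overset{(b)}\ge\sum_iI(O_i;O_{<i}\mid O_{J_i},F).$$

Here (a) is the chain rule. Step (b) uses the chain rule again, and the fact that replacing $Q_{O_i|O_{J_i},F}$ by $P_{O_i|O_{J_i},F}$ cannot increase the divergence.

Let $\mathcal G_i$ consist of the groups that contain $i$, contain an earlier vertex, and avoid $J_i$. Their keys are recoverable both from $(O_i,F)$ and from $(O_{<i},F)$. Fano's inequality, the chain rule and (2) give

$$I(O_i;O_{<i}\mid O_{J_i},F)\ge H\big((K_G)_{G\in\mathcal G_i}\mid O_{J_i},F\big)-o(N)\ge N\sum_{G\in\mathcal G_i}R_G-o(N).$$

A group $G$ lies in $\mathcal G_i$ whenever $i$ is the first vertex of one of its components but not the first vertex of $G$. There are $c_\Gamma(G)-1$ such vertices, which proves (4).

For (5), let $g$ be the sum of $\ell_A$ over the non-cliques $A$, and take $Q\propto Pe^{-g}$. This is a product over cliques, and $\|g\|_\infty\le(3^m-1)\varepsilon$. Therefore

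$$D(P\|Q)=\mathbb E_Pg+\log\mathbb E_Pe^{-g}\le\mathbb E_P[e^{-g}-1+g]\le\tfrac12e^{\|g\|_\infty+\varepsilon}\,\mathbb E_\mu g^2 .$$

Orthogonality of the $\ell_A$ completes the proof. ∎

### C. PROOF OF THEOREM 3 AND COROLLARY 1

**Converse**

Given any graph $\Gamma$, let $\Gamma'$ be a maximal supergraph with $c_{\Gamma'}(G)=c_\Gamma(G)$ for all $G\in\mathcal G$. Every non-clique of $\Gamma'$ is a non-clique of $\Gamma$. By Theorem 2, it suffices to show that $\Gamma'$ is chordal.

Suppose that $C$ is an induced cycle of $\Gamma'$ of length at least four. Call a group *broken* if it meets $C$ in two or more separate arcs. By maximality, any two non-adjacent vertices lie in different components of some group. So any two non-adjacent vertices of $C$ lie in a common broken group.

Choose a broken group $G$ of largest size. Then $C\setminus G$ also has at least two arcs, and so contains two non-adjacent vertices. They lie in a broken group $G'$, which gives $|G'\setminus G|\ge2$. Since $|G|\ge|G'|$, also $|G\setminus G'|\ge2$. This contradicts near nesting. Thus $\mathcal C\subseteq e^{3^m\varepsilon}\mathcal P(w)$ for every $Z$.

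**Achievability**

For (a), let $q$ be the largest power of two not exceeding $\varepsilon^{-1/(m+2)}$. Then $(m+4)/q<\eta<1$, so $q\ge8$ and Theorem 1 applies.

For (b), let $q\to\infty$ slowly enough that $q^{m+2}\varepsilon\le1$ and $q^{m+1}I(X_V;Z)/\varepsilon\to0$. Then $\Delta=\sum_A(w_A-r_A)=o(\varepsilon^2)$. If $R\in\mathcal P(w)$, the vector $([R_G-\Delta]^+)_G$ lies in $\mathcal P(r)$. Indeed, each left side of (3) either becomes zero or decreases by at least $\Delta$.

**The Base Station Model**

Adding an edge that is not a group leaves the left side of (3) unchanged and cannot increase the right side. So $\mathcal P(w)$ is defined by the complete graphs with the edges $\{i,m\}$, $i\in S$, removed. These graphs are chordal, and for them $\min_QD(P\|Q)$ is the conditional mutual information in Corollary 1. Theorem 2 gives $\mathcal C\subseteq\mathcal R_{\rm cut}\subseteq e^{3^m\varepsilon}\mathcal P(w)$. Part (a) finishes the proof. ∎

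### D. PROOF OF THEOREM 4

**An Auxiliary Source**

Number the users so that $1,3\in G\setminus G'$ and $2,4\in G'\setminus G$. Let $Q_\infty$ be the uniform law on closed walks $(S_1,S_2,S_3,S_4)$ in $\mathbb Z_8$ with steps $\pm1$ and $S_1$ even. (The 8-cycle is the support graph of the oblivious transfer correlation.) The six possible step patterns give three events, each of probability $1/3$:

$$\{S_1=S_3,\ S_2=S_4\},\qquad\{S_1=S_3,\ S_2\ne S_4\},\qquad\{S_1\ne S_3,\ S_2=S_4\}.$$

Put $\phi_i=\lfloor S_i/2\rfloor\bmod2$ and $\phi=\sum_i\phi_i\bmod2$. Then $\phi=0$ exactly in the first event. Let $J=0$ when $\phi=0$, and $J=(S_2,S_4)$ otherwise. Define

$$a=H(\phi_1|S_2,S_4,J)-H(\phi_1|S_3,J),\qquad a'=H(\phi_2|S_1,S_3,J)-H(\phi_2|S_4,J).$$

Under $Q_\infty$, the variable $J$ identifies the event, so both subtracted entropies vanish. Given $(S_2,S_4,J)$, the bit $\phi_1$ is uniform in the first and third events and determined in the second. Given $(S_1,S_3,J)$, the bit $\phi_2$ is uniform in the first event and determined in the others. Hence $a+a'=\log2$, while $H(\phi)<0.919\log2$. In particular,

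$$a>0,\qquad a'>0,\qquad a+a'>1.08\,H(\phi)>0. \tag{13}$$

Let $\sigma$ equal $+1$ on $\{0,1,2,3\}\subset\mathbb Z_8$ and $-1$ elsewhere, and put $v(s)=(\sigma(s),\dots,\sigma(s+3))$. For $s,s'$ of opposite parity, $v(s)\cdot v(s')$ is $2$ if $s'=s\pm1$ and $-2$ otherwise. Put $\tau=1/(100m^2)$. On tuples with $s_1,s_3$ even and $s_2,s_4$ odd, define

$$Q_k(s)\propto\exp\Big(k\tau\sum_{i=1}^4v(s_i)\cdot v(s_{i+1})\Big),\qquad s_5=s_1 .$$

Then $Q_k\to Q_\infty$ as $k\to\infty$. Fix $k$ so that (13) holds under $Q_k$.

**Construction of the Weak Source**

Let $\Gamma$ consist of the cycle $1,2,3,4$, the edges from $1$ to $G\setminus\{1,3\}$, and the edges from $2$ to $G'\setminus\{2,4\}$. For a large power of two $T$, put $t=\tau/T$ and

$$P(x)\propto\exp\Big(t\sum_{\{i,j\}\in\Gamma}x_ix_j+\kappa t\,x_1x_2x_3x_4\Big),\qquad x\in\{\pm1\}^m .$$

The constant $\kappa\in(0,1)$ is chosen below, independently of $T$. The marginals are uniform, and the source is $\varepsilon$-weak with $\varepsilon=m^2t$.

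The only non-clique of $\Gamma$ with positive weight is $\{1,2,3,4\}$. Vertex 3 is isolated in $G$, and vertex 4 is isolated in $G'$. So (3) gives $R_G+R_{G'}\le\kappa^2t^2/2=:c\,\varepsilon^2$ on $\mathcal P(w)$.

Run the $\log_2T$ pairing steps of Section V.A without lists, taking $\Omega=\mathbb F_2^m$ and the source bits as words. The derivation of (9)–(12) is unchanged. For each type, it gives at least

$$\nu=e^{-1/50}(1-2^m/T)/T^2$$

blocks per source letter. A block whose type is an edge $\{i,j\}$ of $\Gamma$ has law proportional to $e^{\tau x_ix_j}$. A block of type $\{1,2,3,4\}$, called a *parity block*, has law proportional to $e^{\kappa\tau x_1x_2x_3x_4}$.

**Encoding and Decoding**

A trial uses $4k$ blocks for each edge of the 4-cycle, so each user $i\le4$ holds one string for each of its two cycle edges. It announces success if both strings equal $v(s)$ repeated $k$ times, for some $s$ of the parity prescribed for $S_i$. It then sets $S_i=s$.

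All four users succeed with a probability $p>0$ that depends only on $k$ and $\tau$. Given success, $(S_1,\dots,S_4)$ has law $Q_k$. Apart from these variables, the users hold only independent uniform bits in the trial. This produces samples of $Q_k$ at rate $\nu p/(4k)$.

The users now reveal $\phi^n$ for $n$ such samples, by the method of [8] with masking as in [4]. The sum of the four bits of a parity block is the noise of a binary symmetric channel. Its capacity exceeds $C_0=\frac12\kappa^2\tau^2(1-\tau^2)$.

Linear codes achieve both the entropy of a binary source and the capacity of this channel. So there is a binary matrix $\Psi$, with $\lceil nH(\phi)/C_0\rceil$ rows, such that $\phi^n$ is decodable from $\Psi\phi^n$ plus the noise. Each user $i\le4$ publishes $\Psi\phi_i^n+\mathbf B_i$, where $\mathbf B_i$ lists its bits in that many parity blocks. Everyone adds the four messages and decodes $\phi^n$.

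Users 2 and 4 then publish their samples wherever $\phi=1$, which makes $J^n$ public. Finally, user 1 applies (6) to $\phi_1^n$ for user 3, and user 2 applies (6) to $\phi_2^n$ for user 4.

**Analysis of Security Conditions**

The strings $\mathbf B_1,\mathbf B_2,\mathbf B_4$ are uniform and jointly independent of each other and of the noise. So, to the coalition $V\setminus\{1,3\}$, the masked message of user 1 is an independent uniform string. The masked message of user 3 is then determined by $\Psi\phi^n$, the noise and the coalition's own data.

Thus this coalition learns nothing about the samples beyond $(S_2^n,S_4^n,J^n)$ and the binning message of user 1. It can compute the binning message and key of user 2 by itself. The same argument applies to $V\setminus\{2,4\}$. By (6), the two pairs obtain secret keys of $a$ and $a'$ nats per sample.

Use $\nu C_0/H(\phi)$ samples per source letter. For small $\kappa$, this is less than the available rate $\nu p/(4k)$. Each edge of $\Gamma$ outside the 4-cycle gives a pairwise key of rate at least $\frac12\nu\tanh^2\tau$, as in Section V.A. For small $\kappa$, these keys are long enough for users 1 and 2 to pass their keys to the other members of $G$ and $G'$ by one-time pads. Both conditions on $\kappa$ are independent of $T$. By (13), we achieve

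$$R_G+R_{G'}\ge1.08\,\nu C_0=1.08\,e^{-1/50}(1-2^m/T)(1-\tau^2)\,\frac{\kappa^2t^2}2 .$$

This exceeds $1.05\,c\,\varepsilon^2$ for all large $T$. ∎

### E. PROOF OF THEOREM 5

The source is $O(t)$-weak. Expanding $\ell$ shows that the sets $\{i,m\}$ and $V\setminus\{m\}$ have weight $t^2/2+O(t^3)$, and all other weights are $O(t^4)$. Theorem 3 gives the interactive sum rate.

In the forward strategy, let $K_i$ and $F_i$ be the key and message of user $i$, and let $\tilde X_i=\prod_{j\ne i,m}X_j$. The pairs $(X_i,X_m)$ and $(X_i,\tilde X_i)$ have the same law, and the other users jointly know $\tilde X_i^N$. So (2) gives $H(K_i|F_i,X_m^N)\ge NR_i-o(N)$.

For a tuple $Y=(Y_i)_{i<m}$, write $\Theta(Y)=\sum_iH(Y_i|X_m^N)-H(Y|X_m^N)\ge0$. Then

$$\begin{aligned}N\sum_iR_i-o(N)&\overset{(a)}\le\sum_iH(K_i|F_i,X_m^N)-H\big((K_i)_i\mid F,X_m^N\big)\\&=\Theta\big((K_i,F_i)_i\big)-\Theta\big((F_i)_i\big)\overset{(b)}\le\Theta\big((X_i^N)_i\big).\end{aligned}$$

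Step (a) uses Fano's inequality. Step (b) is data processing, since $\Theta$ is a divergence from a product law and the users act independently. The last term equals $N\min_QD(P\|Q)$ for the star graph centred at $m$. By (5), it is at most $N(1+o(1))t^2/2$.

In the backward strategy, $(K_i,F)$ is a function of $O_m$. For distinct $i,j<m$, the pairs $(X_m,X_i)$ and $(X_m,X_j)$ have the same law. Hence $H(K_i|F,X_j^N)=H(K_i|F,X_i^N)=o(N)$, and (2) forces $R_i=0$. ∎

### F. PROOF OF THEOREM 6

**Encoding and Decoding**

Put $\beta=e^{3\varepsilon}-1$ and $k=\lfloor\beta^{-2}\rfloor$, and write $(X,Y,W)=(X_1^k,X_2^k,X_3^k)$. Let $q\ge2$ be an integer.

For each such block, user 1 publishes a list $\Lambda$ of $q$ sequences. It contains $X$ at a uniform position $B$, and independent samples of $P_1^k$ elsewhere. User 2 publishes the rounded posterior

$$J=(J_b)_{b\le q},\qquad J_b=\big\lceil q^2\Pr\{B=b\mid Y,\Lambda\}\big\rceil .$$

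Let $U=(\Lambda,J)$. Over many blocks, the two users also attach random bin indices of their sources to their messages, at rates $b_1$ and $b_2$ per block. User 1 does not need $J$ to do this.

User 3 decodes both sources if $(b_1,b_2)$ is in the interior of the Slepian–Wolf region [17] for side information $(W,U)$. A second random binning gives secret keys of rates $[H(X|Y,U)-b_1]^+$ and $[H(Y|X,U)-b_2]^+$. Eliminating $b_1,b_2$, and using $I(\Lambda;Y,W|X)=0$ and $H(J|Y,\Lambda)=0$, we can approach all nonnegative pairs with

$$\begin{aligned}kR_1&\le I(X;W|Y,U)=kI(X_1;X_3|X_2)-I(\Lambda;W|Y),\\kR_2&\le I(Y;W|X,U)=kI(X_2;X_3|X_1)-I(J;W|X,\Lambda),\\k(R_1+R_2)&\le kI(X_1,X_2;X_3)-I(U;W)-I(X;Y|U).\end{aligned}\tag{14}$$

**Analysis of the Rates**

We bound the four subtracted terms. Weakness implies that the density ratio to independence is within $\beta$ of $1$ for each of the following pairs: $X_1$ and $(X_2,X_3)$; $X_2$ and $X_3$; and $X_2$ and $X_3$ given any value of $X_1$.

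Let $f(x,y,w)=P(x,y,w)/(P(x)P(y,w))$ on blocks. The density of $(\Lambda,(Y,W))$ relative to the product of its two marginals is $q^{-1}\sum_bf(\Lambda_b,Y,W)$. Under that product, the terms are uncorrelated with mean one. Divergence is at most the variance of the density, so

$$I(\Lambda;Y,W)\le\frac{(1+\beta^2)^k-1}q\le\frac2q .$$

Comparing the posterior of $B$ with the distribution proportional to $J$ gives

$$I(X;Y|U)\le I(B;Y|U)\le\mathbb E\log\frac{\sum_bJ_b}{q^2}\le\frac1q .$$

Also $H(J)\le q\log(q^2+1)$. Apply Lemma 3, first conditionally on $(X,\Lambda)$ and then unconditionally:

$$I(J;W|X,\Lambda)\le3\beta^2H(J),\qquad I(U;W)\le\frac4q+3\beta^2\Big(\frac2q+H(J)\Big).$$

Each loss in (14) is therefore $O(1/q+\beta^2q\log q)$. Choose $q=\lceil1/(\beta\sqrt{\log(1/\beta)})\rceil$ and divide by $k$. The loss per letter in each line is at most some $\Delta=O(\varepsilon^3\sqrt{\log(1/\varepsilon)})$.

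For $(R_1,R_2)\in\mathcal R_{\rm cut}$, the pair $([R_1-\Delta]^+,[R_2-\Delta]^+)$ is either zero or satisfies (14). ∎

## VI. CONCLUSIONS

For weak sources and nearly nested groups, the interactive key capacity region is, to first order, the polytope (3) built from the interaction weights. In the base station model, interactions that involve only the mutually wiretapping users then cost nothing. This depends on interaction, since the forward and backward strategies can fall far short of the polytope. For two users and a base station, a single reply removes the first-order loss.

Two questions remain. The first is the exact order of the gap to the cut-set bound; we have not optimized the exponent in Theorem 3. The second is the first-order region for two disjoint pairs, where Theorem 4 shows that secure computation can outperform tree packing.

## APPENDIX

### A. LEMMA 1

With the notation of Section V.A, for $|A|\ge2$,

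$$\mathbb E_{\pi^*}\sum_{\chi\text{ with support }A}\hat\theta_\lambda(\chi)^2\ge2\,(1-1/q)^{|A|}\,w_A .$$

Proof: Under $\pi^*$, the expectation of $\ell_C(\lambda(b))\,\ell_{C'}(\lambda(b'))$ equals $\mathbb E_\mu\ell_C^2$ if $C=C'$ and $b_C=b'_C$. Otherwise some list entry occurs in only one factor, and averaging over it gives zero. Hence, for $\chi$ with support $A$,

$$\mathbb E_{\pi^*}\hat\theta_\lambda(\chi)^2=\sum_C\frac{\mathbb E_\mu\ell_C^2}{|\Omega|^2}\sum_{b,b':\,b_C=b'_C}(-1)^{\langle\chi,b+b'\rangle}=\sum_{C\supseteq A}q^{-|C|}\,\mathbb E_\mu\ell_C^2\ge2q^{-|A|}w_A .$$

There are $(q-1)^{|A|}$ such $\chi$. ∎

### B. LEMMA 2

A *labelled tree* of $G$ is a tree with vertex set $G$ in which every edge $e$ carries a label $A\supseteq e$. If $R\in\mathcal P(r)$, the labelled trees can be given nonnegative weights with two properties. The trees of each $G$ have total weight $R_G$. The edges with label $A$, each counted with the weight of its tree, have total weight at most $r_A$.

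Proof: Suppose not. By Farkas' lemma, there are $y_A,z_G\ge0$ with $\sum_Gz_GR_G>\sum_Ay_Ar_A$, such that every labelled tree of $G$ costs at least $z_G$ when an edge with label $A$ costs $y_A$.

For $u\ge0$, let $\Gamma_u$ join two users if they lie in a common set $A$ with $y_A\le u$. By Kruskal's algorithm, a cheapest labelled tree of $G$ has exactly $c_{\Gamma_u}(G)-1$ edges of cost greater than $u$. Every non-clique $A$ of $\Gamma_u$ has $y_A>u$. So (3) gives

$$\sum_Gz_GR_G\le\int_0^\infty\sum_G\big(c_{\Gamma_u}(G)-1\big)R_G\,du\le\int_0^\infty\sum_{A:\,y_A>u}r_A\,du=\sum_Ay_Ar_A,$$

a contradiction. ∎

### C. LEMMA 3

This is a hypercontractivity inequality in the mutual information form of [11]. Let $(Y_j,W_j)$, $j\le k$, be independent pairs, each satisfying $|P(y,w)/(P(y)P(w))-1|\le\beta$, where $3\beta^2\le2$. Then, for every $U$,

$$I(U;W^k)\le2I(U;W^k|Y^k)+3\beta^2I(U;Y^k).$$

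Proof: First let $k=1$. For a law $Q$ of $(Y,W)$, put $\tilde Q(w)=\sum_yQ(y)P(w|y)$ and $f=\tilde Q/P_W-1$. Then $\|f\|_\infty\le\beta\|Q_Y-P_Y\|_1$ and $\mathbb E_{\tilde Q}f=\mathbb E_Pf^2$. Using $\log(1+f)\le f$, then $ab\le(a^2+b^2)/2$ and Pinsker's inequality,

$$\begin{aligned}D(Q_W\|P_W)&\le D(Q_W\|\tilde Q)+\|Q_W-\tilde Q\|_1\|f\|_\infty+\|f\|_\infty^2\\&\le2D(Q_W\|\tilde Q)+3\beta^2D(Q_Y\|P_Y).\end{aligned}$$

By data processing, $D(Q_W\|\tilde Q)\le D(Q_{W|Y}\|P_{W|Y}\mid Q_Y)$. Averaging over $Q=P_{YW|U=u}$ proves the case $k=1$, which can be written as

$$2I(U;Y,W)\ge(2-3\beta^2)I(U;Y)+I(U;W).$$

For general $k$, apply this to pair $j$ with $U_j=(U,Y^{j-1},W^{j-1})$ and sum over $j$. By independence, $\sum_jI(U_j;Y_j,W_j)=I(U;Y^k,W^k)$. Also $\sum_jI(U_j;Y_j)\ge I(U;Y^k)$, and likewise for $W$. ∎
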